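# Central limit theorems for the functional urn design with continuous covariates and estimated response distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional urn of Aletti, Ghiglietti and Rosenberger is a covariate-adjusted response-adaptive (CARA) design. Its central limit theorems assume finitely many covariate profiles, known response distributions, and secondary eigenvalues with real part below 1/2. We remove the first two restrictions together. On an arbitrary covariate space, allocation counts and averages of the urn proportion are jointly asymptotically normal when the responses depend regularly on an unknown function of the covariates, provided that its estimator converges faster than $n^{-1/4}$ and has asymptotically linear averages. Under positivity and moment conditions, piecewise polynomial regression qualifies when the Hölder order exceeds the number of covariates.

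Two further results concern known response distributions. Under the eigenvalue condition, reinforcements of bounded variation give a central limit theorem in the supremum norm, whatever the size of the covariate space. When the eigenvalue condition fails, the covariates are i.i.d. and one profile dominates through a simple eigenvalue, an integral test is necessary and sufficient for $\sqrt n$-normality of the allocation. We also find the limit law when this test fails.

*MSC:* 62L20, 60F05, 60F17, 62L05. *Keywords:* clinical trials, continuous covariates, nonparametric regression, urn models.

## 1. Introduction

### 1.1. CARA designs

A CARA design computes each patient's treatment probabilities from that patient's covariates and from the data on earlier patients. The sizes of the treatment groups are then random, and their fluctuations affect both the ethical and the statistical performance of the trial.

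The basic central limit theorems (CLTs) are due to Zhang, Hu, Cheung and Chan [19]. They allow continuous covariates but require a finite-dimensional parameter, as does the recent design of Fang and Ma [7]. Tu and Hu [14] obtain normal limits for the allocation when the covariates that determine the target take finitely many values. Baldi Antognini, Frieri and Zagoraiou [4] treat nonparametric targets without covariates. Work on targeted inference, such as [6], concerns the limit law of treatment-effect estimators rather than that of the allocation.

### 1.2. Urn models

A classical generalized Pólya urn has three regimes, according as the largest real part of its secondary eigenvalues is below, at or above 1/2 [2, 3, 11, 17]. Zhang, Hu and Cheung [18] determined the effect of estimating a finite-dimensional parameter in the replacement rule. Fluctuations of a single urn with infinitely many colors are studied in [12].

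Aletti, Ghiglietti and Rosenberger [1] attach one urn to every covariate profile and update all the urns after every patient. They prove consistency for general covariates and nonparametric estimates. Their CLTs [1, Theorems 3.2 and 3.3], however, assume that:

- (A3) the covariate space is finite;
- (A4) the conditional response distributions are known;
- (A5) all secondary eigenvalues have real part below 1/2.

These CLTs therefore do not apply when the urn is run with estimated distributions or with a continuous covariate. We know of no later result that covers these cases.

### 1.3. Aim and organization of the paper

We keep the design of [1] unchanged and prove the following results, none of which assumes (A3).

1. A joint CLT without (A4), under a uniform version of (A5) and regularity conditions on the model, the recruitment and the estimator (Theorem 3.2). Theorem 3.3 verifies the conditions on the estimator for a nonparametric regression of sufficient smoothness.
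2. Uniform strong consistency for reinforcements of bounded variation and uniformly consistent replacements (Theorem 3.1). With (A4) and the uniform (A5), bounded variation also gives a CLT in the supremum norm (Theorem 3.4).
3. The exact condition that replaces (A5) for the overall allocation, under (A4), i.i.d. covariates and a dominant profile (Theorem 3.5). For the critical play-the-winner rule with a nondegenerate maximum, the classical scale $\sqrt{n\log n}$ becomes $\sqrt{n\log\log n}$ with one continuous covariate and $\sqrt n$ with two or more.

The martingale decomposition of the urn follows [3, 18], and undersmoothing to obtain $\sqrt n$-limits of averages is a classical idea [9, 13]. The uniform results rest on the observation that, for known distributions, all the urns are driven by one random measure on the unit square.

Section 2 describes the model and Section 3 states the results. Sections 4 and 5 treat Gaussian and Bernoulli responses, and Section 6 concludes. The proofs are in the appendices.

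## 2. The functional urn model

### 2.1. Notation

There are $d\ge2$ treatments, and $\mathcal S\subset\mathbb R^d$ is the simplex with vertices $\mathbf e_1,\dots,\mathbf e_d$. The covariate space $\tau$ is any measurable space, and all functions are jointly measurable. We write $|\cdot|$ for norms, lengths and areas, $\mu(f)$ for $\int f\,d\mu$, and $\mathbb E^*$ for outer expectation. Positive constants $c,C$ depend neither on $n$ nor on the covariates.

For $z,z'\in\mathcal S$ put
$$I_j(z)=\Big(\sum_{i<j}z^i,\ \sum_{i\le j}z^i\Big],\qquad \mathbf c_k(z,z')=\big(|I_j(z)\cap I_k(z')|\big)_{j\le d}.$$
The map $\mathbf c_k$ is Lipschitz, its coordinates sum to $z'^k$, and $\sum_k\mathbf c_k(z,z')=z$.

For $t\in\tau$ and $\vartheta\in\Theta\subset\mathbb R^p$ we are given distribution functions $F^j_{t,\vartheta}$, their quantile functions $Q^j_{t,\vartheta}$, and reinforcement functions $u^{ij}_{t,\vartheta}$. Define
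$$\varphi_{t,\vartheta}(w)=\big(u^{ij}_{t,\vartheta}(Q^j_{t,\vartheta}(w))\big)_{i,j\le d},\qquad 0<w<1,$$
and give $\varphi_{t,\vartheta}(0)$ and $\varphi_{t,\vartheta}(1)$ arbitrary columns in $\mathcal S$.

The true law $\pi^j_t$ of the response to treatment $j$ at profile $t$ corresponds to $\vartheta=\theta(t)$, for an unknown function $\theta:\tau\to\Theta$. We omit $\vartheta$ when it equals $\theta(t)$. The response distributions are *known* when $\Theta$ is a single point. In that case the family $\{\pi^j_t\}$ is arbitrary.

### 2.2. The model

The record of patient $n$ is $O_n=(T_n,k_n,\bar\xi_n)$, consisting of the profile, the treatment and the response. Let $\mathcal F_n=\sigma(O_1,\dots,O_n)$, and let $\hat\theta_n:\tau\to\Theta$ be an $\mathcal F_n$-measurable estimator. The urn at $t$ has composition $Y_n(t)$, with $Y_0=\mathbf 1$, and proportion $Z_n(t)$.

Given everything generated in the previous steps, $T_n$ has an $\mathcal F_{n-1}$-measurable law $\mu_{n-1}$. Let $(U_n,V_n)$ be uniform on the unit square and independent of the past and of $T_n$. The treatment and response are determined by
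$$U_n\in I_{k_n}(Z_{n-1}(T_n)),\qquad \bar\xi_n=Q^{k_n}_{T_n}(V_n).$$
Put $\bar X_n=\mathbf e_{k_n}$ and $N_n=\sum_{i\le n}\bar X_i$.

Let $\Delta(t,\vartheta;s,\vartheta',k,y)$ be the average of $\varphi_{t,\vartheta}$ over $[F^k_{s,\vartheta'}(y-),F^k_{s,\vartheta'}(y)]$, or its value there if the interval is a point. The weighting function and replacement matrix of [1] are
$$X_n(t)=\frac{\mathbf c_{k_n}(Z_{n-1}(t),Z_{n-1}(T_n))}{Z^{k_n}_{n-1}(T_n)},\qquad D_n(t)=\Delta\big(t,\hat\theta_{n-1}(t);T_n,\hat\theta_{n-1}(T_n),k_n,\bar\xi_n\big).$$
The update is
$$Y_n=Y_{n-1}+D_nX_n.$$
We write $D^*_n$ for $D_n$ computed with $\theta$ in place of $\hat\theta_{n-1}$.

## 3. Assumptions and main results

### 3.1. First-order asymptotic properties

#### 3.1.1. Assumptions

**(C1) Balance and generating matrix.** The columns of $\varphi_{t,\vartheta}(w)$ lie in $\mathcal S$, and $H(t)=\int_0^1\varphi_t$ is irreducible. Let $v(t)\in\mathcal S$ solve $H(t)v(t)=v(t)$, put $K(t)=H(t)-v(t)\mathbf 1^\top$, and let $\lambda(t)$ be the largest real part of an eigenvalue of $K(t)$. We assume that $\lambda^*:=\sup_t\lambda(t)<1$.

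Thus $Z_n=Y_n/(n+d)$. The spectrum of $K(t)$ is that of $H(t)$ with 1 replaced by 0, so $\lambda(t)\ge0$. For finite $\tau$, (A5) says that $\lambda^*<1/2$. Unlike [1], we do not require $H(t)$ to be diagonalizable.

**(C2) Bounded variation.** The entries of $\varphi_t$ have total variation at most $V<\infty$, for every $t$.

This holds, for example, whenever each $u^{ij}_t$ is monotone in the response. It imposes no regularity in $t$.

#### 3.1.2. First-order results

**Theorem 3.1.** *Assume (C1), (C2) and $n^{-1}\sum_{i\le n}\sup_t|D_i(t)-D_i^*(t)|\to0$ a.s. Then, for any sequence $(\mu_n)$,*
$$\sup_{t\in\tau}|Z_n(t)-v(t)|\to0\quad a.s.$$

**Remark 3.1.** The convergence in [1, Theorem 3.1] is pointwise or integrated, and uniformity can fail without (C2). Let $\tau$ consist of the finite unions of rational intervals in $[0,1]$ with total length 1/2. Take $d=2$, known uniform responses, and $u^{1j}_t=\frac14+\frac12\mathbb 1_t$. Then $v^1\equiv1/2$. Some $t$ contains all of the first $n$ responses, so $\sup_tZ^1_n(t)\to3/4$.

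### 3.2. Second-order asymptotic properties

#### 3.2.1. Assumptions

Fix $\alpha\in(1/4,1/2]$, a probability $\mu$ on $\tau$, and a finite measure $\nu\ge\mu$. Atoms of $\nu$ give access to individual urns. Let $\|\cdot\|$ be the norm of $L^2(\nu)$, and put $\varrho=d\mu/d\nu\in[0,1]$ and $\eta_n=\hat\theta_n-\theta$. For a function $G$ of a record, put
$$\|G\|_4=\sup_{s,k}\Big(\int|G(s,k,y)|^4\,\pi^k_s(dy)\Big)^{1/4}.$$

**(C3) Distribution of the covariates.** The law $\mu_n$ has a density $m_n\le C$ with respect to $\mu$, and
$$\delta_n:=\Big(\mathbb E\int(m_n-1)^2d\mu\Big)^{1/2}=o(n^{\alpha-1/2}).$$

**(C4) Regularity of the replacements.** There are uniformly bounded linear maps $\dot H_t$ and $\dot H_{t,s,k}$ from $\mathbb R^p$ to the $d\times d$ matrices with the following property. For $\xi\sim\pi^k_s$ and $\kappa=|\vartheta-\theta(t)|+|\vartheta'-\theta(s)|$,

- (i) $\mathbb E|\Delta(t,\vartheta;s,\vartheta',k,\xi)-\Delta(t,\theta(t);s,\theta(s),k,\xi)|\le C\kappa$;
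- (ii) $\big|\mathbb E\Delta(t,\vartheta;s,\vartheta',k,\xi)-H(t)-\dot H_t[\vartheta-\theta(t)]-\dot H_{t,s,k}[\vartheta'-\theta(s)]\big|\le C\kappa^2$.

**(C5) Adaptive estimators.**

- (i) $\mathbb E\|\eta_n\|^2\le C(n+1)^{-2\alpha}$.
- (ii) There is a linear map $a\mapsto\chi[a]$ from bounded functions $a:\tau\to\mathbb R^{1\times p}$ to functions of a record, with $\|\chi[a]\|_4\le C\|a\|_\infty$ and $\int\chi[a](s,k,y)\,\pi^k_s(dy)=0$, such that
$$r_n(a):=\sqrt n\,\mathbb E\Big|\int a\eta_n\,d\nu-\frac1n\sum_{i\le n}\chi[a](O_i)\Big|$$
is at most $C\|a\|_\infty$ and tends to 0 for each $a$.

We apply $\chi$ to matrices row by row. For known distributions, (C4) and (C5) hold with $\alpha=1/2$, $\chi=0$ and any $\nu$.

**(C6) Feedback on recruitment.** There are a matrix $K_0$, whose eigenvalues have real part below 1/2, and a bounded function $a_0:\tau\to\mathbb R^{d\times p}$ such that
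$$\mathbb E\Big|\mu_n(v)-\mu(v)-K_0\big(N_n/n-\mu(v)\big)-\int a_0\eta_n\,d\nu\Big|=o(n^{-1/2}).$$

For i.i.d. covariates with law $\mu$, (C3) holds, and so does (C6) with $K_0=0$ and $a_0=0$.

**(C7) A dominant profile.** We have $\lambda^*\ge1/2$, and $\mu\{\lambda>\lambda^*-\delta\}>0$ for every $\delta>0$. There is $t^*\in\tau$ such that
$$\lim_{\delta\downarrow0}\ \sup_{\lambda(t)>\lambda^*-\delta}\int_0^1|\varphi_t-\varphi_{t^*}|=0.$$
Moreover, $\lambda^*$ is a simple eigenvalue of $K(t^*)$ and the only one with real part $\lambda^*$. We denote its spectral projection by $\Pi$.

#### 3.2.2. Results for estimated response distributions

Let $O$ be a record with law $\mu(ds)v^k(s)\pi^k_s(dy)$. For a family $G=(G_x)_{0<x\le1}$ of functions of a record, put
$$\mathbb G_n(G)=\frac1{\sqrt n}\sum_{i=1}^n\Big(G_{i/n}(O_i)-\mathbb E[G_{i/n}(O_i)\mid\mathcal F_{i-1}]\Big).$$

The urn has two sources of noise. The first is the sampling noise
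$$\bar\varepsilon(t;s,k,y)=\Delta(t,\theta(t);s,\theta(s),k,y)\,g(t;s,k)-v(t),\qquad g(t;s,k)=\frac{\mathbf c_k(v(t),v(s))}{v^k(s)}.$$
The second is the estimation error. It acts through the $d\times p$ matrices defined by
$$A(t)\eta=\dot H_t[\eta]\,v(t),\qquad B(t,s)\eta=\sum_k\dot H_{t,s,k}[\eta]\,\mathbf c_k(v(t),v(s)).$$

For matrix weights $\Lambda_x(t)$, the two sources combine into
$$\mathcal G_x[\Lambda]=\int\Lambda_x(t)\bar\varepsilon(t;\cdot)\,\nu(dt)+\chi\Big[\int_x^1\mathcal L^*\Lambda_z\,\frac{dz}z\Big],$$
where
$$\mathcal L^*\Lambda_z(s)=\Lambda_z(s)A(s)+\varrho(s)\int\Lambda_z(t)B(t,s)\,\nu(dt).$$
With $x^K=e^{K\log x}$, the weights we need are
$$\Phi_x(t)=x^{-K(t)},\qquad\Psi_x(t)=\int_x^1(z/x)^{K(t)}\frac{dz}z,\qquad\Psi^0_x(t)=\int_x^1z^{-K_0}(z/x)^{K(t)}\frac{dz}z.$$

**Theorem 3.2.** *Assume (C1), (C3)–(C5) and $\lambda^*<1/2$. Let $f:\tau\to\mathbb R$ and $a:\tau\to\mathbb R^{1\times p}$ be bounded. Each statistic below equals $\mathbb G_n(G)+o_P(1)$ for the stated function $G_x$ of $(s,k,y)$.*

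*(a) For $\sqrt n\int f\,(Z_n-v)\,d\nu$, take $G_x=\mathcal G_x[f\Phi]$.*

*(b) For $n^{-1/2}\sum_{i\le n}f(T_i)(\bar X_i-v(T_i))$, take $G_x=f(s)(\mathbf e_k-v(s))+\mathcal G_x[\varrho f\Psi]$.*

*(c) If (C6) also holds, then for $\sqrt n\,(N_n/n-\mu(v))$ take*
$$G_x=x^{-K_0}\mathbf e_k+\mathcal G_x[\varrho\Psi^0]+\chi\Big[\int_x^1z^{-K_0}a_0\,\frac{dz}z\Big].$$

*(d) For $\sqrt n\int a\,(\hat\theta_n-\theta)\,d\nu$, take $G_x=\chi[a]$.*

*Any finite collection of these statistics converges in law to a centered Gaussian vector. The covariance of the components given by $G$ and $G'$ is*
$$\int_0^1\operatorname{Cov}\big(G_x(O),G'_x(O)\big)\,dx.\tag{3.1}$$

**Remark 3.2.** Take $\tau$ finite, $\nu$ the counting measure, $f=\mathbb 1_{\{t\}}$ and known distributions. Then (a) and (b) give the urn and allocation components of [1, Theorem 3.2]. Part (c) corresponds to [1, Theorem 3.3]. Our conditions on estimators and on feedback are stated in mean, and they are not formally comparable with (A6) and (A7b) of [1].

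We next give a nonparametric estimator that satisfies (C5). It is of the partitioning type studied for i.i.d. data in [5]. Let $\tau=[0,1]^q$ and $\theta=(\theta^1,\dots,\theta^d)$, where $\theta^j(t)=\int\psi\,d\pi^j_t$ for a known vector function $\psi$. Fix
$$\beta>q,\qquad \frac1{2\beta}<r<\frac1{2q},\qquad\alpha=\frac{1-rq}2.$$
Divide $\tau$ into cubes of side $h_n=1/\lceil n^r\rceil$. In each cube and each arm, regress $\psi(\bar\xi_i)$, $i\le n$, on the polynomials in $T_i$ of degree below $\beta$, taking the least squares solution of minimal norm. Call the fitted function $\tilde\theta_n$, and let $\hat\theta_n(t)$ be the projection of $\tilde\theta_n(t)$ on $\Theta$. The initial value $\hat\theta_0$ is arbitrary.

**Theorem 3.3.** *In this setting assume (C1), (C3), (C4), $\lambda^*<1/2$, and the following.*

- *The function $\theta$ is Hölder of order $\beta$, and $\sup_{t,j}\int|\psi|^4d\pi^j_t<\infty$.*
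- *The set $\Theta$ is compact and convex, and its interior contains the range of $\theta$.*
- *The law $\mu$ has a Lebesgue density between two positive constants, and $m_n\ge c$.*
- *All entries of the mean matrix $\mathbb E\Delta$ in (C4) are at least some $c_0>0$.*

*Then (C5) holds with $\nu=\mu$ and, for $a=(a^1,\dots,a^d)$,*
$$\chi[a](s,k,y)=\frac{a^k(s)\,(\psi(y)-\theta^k(s))}{v^k(s)}.\tag{3.2}$$
*Hence Theorem 3.2 applies to every bounded measurable $f$.*

**Remark 3.3.** Taking $f$ to be an indicator gives a $\sqrt n$-CLT for the allocation in any measurable subgroup. Since $\nu$ has no atoms here, part (a) concerns averages of $Z_n$ and not its value at a point.

#### 3.2.3. Results for known response distributions

Put $\Sigma(s,t)=\operatorname{Cov}(\bar\varepsilon(s;O),\bar\varepsilon(t;O))$.

**Theorem 3.4.** *Assume known distributions, (C1), (C2) and $\lambda^*<1/2$.*

*(a) For any sequence $(\mu_n)$ we have $\mathbb E^*\sup_t|Z_n(t)-v(t)|\le Cn^{-1/2}$, where $C$ depends only on $d$, $\lambda^*$ and $V$.*

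*(b) If (C3) holds with $\alpha=1/2$, then $\sqrt n(Z_n-v)$ converges weakly in $\ell^\infty(\tau)^d$ to a tight centered Gaussian process with covariance $\int_0^1\Phi_x(s)\Sigma(s,t)\Phi_x(t)^\top dx$.*

In particular, for a stratified trial the bound in (a) does not depend on the number of strata.

For the last result put
$$M(y)=\int y^{\lambda(t)}\mu(dt),\qquad\sigma_n^2=n\int_1^n\frac{M(y)^2}{y^2}\,dy,$$
and consider the condition
$$\int_1^\infty\frac{M(y)^2}{y^2}\,dy=\iint\frac{\mu(ds)\,\mu(dt)}{(1-\lambda(s)-\lambda(t))^+}<\infty.\tag{3.3}$$

**Theorem 3.5.** *Assume known distributions, i.i.d. covariates with law $\mu$, (C1) and (C7). Put $\tilde N_n=N_n-n\mu(v)$.*

*(a) If (3.3) holds, then $\tilde N_n/\sqrt n$ is asymptotically centered normal. Its covariance is (3.1) with $G_x=G'_x=\mathbf e_k+\int\Psi_x(t)\bar\varepsilon(t;\cdot)\,\mu(dt)$.*

*(b) If $\lambda^*=1/2$ and (3.3) fails, then $\tilde N_n/\sigma_n$ converges in law to $\mathcal N(0,4\Pi\Sigma(t^*,t^*)\Pi^\top)$, and this covariance is not zero.*

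*(c) If $\lambda^*>1/2$, then, with both limits in $L^2$,*
$$\frac{\tilde N_n}{M(n)}\longrightarrow\frac1{\lambda^*}\lim_{m\to\infty}m^{1-\lambda^*}\,\Pi\big(Z_m(t^*)-v(t^*)\big),$$
*and the limit is not constant.*

*Consequently $\tilde N_n/\sqrt n$ is tight if and only if (3.3) holds.*

## 4. Application to Gaussian responses

Let $\pi^j_t$ be normal, with mean and variance unknown functions of $t\in[0,1]^q$. Take $\psi(y)=(y,y^2)^\top$, and let $\Theta$ be a product of sets $\{\vartheta^j:(\vartheta^j_1)^2+c\le\vartheta^j_2\le C\}$. Write $\varsigma_j(\vartheta)$ for the standard deviation. Suppose that the reinforcements $u^{ij}(\vartheta;y)$ are positive, sum to 1 over $i$, and have bounded continuous first and second derivatives in $(\vartheta,y)$. Then
$$\Delta^{ij}(t,\vartheta;s,\vartheta',k,y)=u^{ij}\Big(\vartheta;\ \vartheta^j_1+\frac{\varsigma_j(\vartheta)}{\varsigma_k(\vartheta')}\,(y-\vartheta'^k_1)\Big).$$

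The first two derivatives in $(\vartheta,\vartheta')$ are $O(1+y^2)$. At $\vartheta'=\theta(s)$ the standardized response is $\mathcal N(0,1)$, so $\mathbb E\Delta$ does not depend on $(s,k)$. Taylor's formula now gives (C4), and compactness gives the lower bound $c_0$. Theorems 3.2 and 3.3 therefore apply under their remaining conditions on $\theta$, the covariates and $\lambda^*$.

For example, to target a smooth positive allocation $\rho(\theta(t))$ one can take $u^{ij}=\rho^i(\vartheta)$, as in [1, Section 4.1]. Then $K$, $B$ and $\bar\varepsilon$ vanish, and $A(t)$ is the Jacobian of $\rho$ at $\theta(t)$. For i.i.d. covariates, Theorem 3.2(c) gives $G_x=\mathbf e_k+\frac12(\log x)^2\chi[A]$. Let $A_j$ be the block of $A$ belonging to $\theta^j$. The limiting covariance of $\sqrt n(N_n/n-\mu(v))$ is
$$\operatorname{diag}\mu(v)-\mu(v)\mu(v)^\top+6\sum_j\int\frac{A_j(t)\operatorname{Cov}_{\pi^j_t}(\psi)\,A_j(t)^\top}{v^j(t)}\,\mu(dt).$$
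The last term is absent under (A4), so treating the distributions as known understates the variability. The factor 6 also appears in the covariate-free model of [18].

## 5. Application to Bernoulli responses

### 5.1. Estimated success probabilities

Let $\theta=(p^1,\dots,p^d)$, $\psi(y)=y$ and $\Theta=[c,1-c]^d$. Use the play-the-winner reinforcements of [16] and [1, Section 5]. Column $j$ of $\Delta$ is $\omega\mathbf e_j+(1-\omega)(\mathbf 1-\mathbf e_j)/(d-1)$, where
$$\omega=y\,\frac{\min(a,b)}b+(1-y)\frac{(a-b)^+}{1-b},\qquad a=\vartheta^j,\quad b=\vartheta'^k.$$

This is Lipschitz in $(a,b)$, which gives (C4)(i), although it is not differentiable. Its mean is
$$\mathbb E\omega=a-\big(b-p^k(s)\big)\min\Big\{\frac ab,\frac{1-a}{1-b}\Big\}.$$
The minimum is Lipschitz and is multiplied by an estimation error. Evaluating it at the true values therefore costs $O(\kappa^2)$, which proves (C4)(ii). Also $c^2\le\mathbb E\omega\le1-c^2$, which gives $c_0$.

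For $d=2$ we have $\lambda=(p^1+p^2-1)^+$. Suppose that $\sup(p^1+p^2)<3/2$, that the $p^j$ take values in $(c,1-c)$ and are Hölder of order above $q$, and that the covariates are i.i.d. with density bounded above and below. Then Theorems 3.2 and 3.3 apply.

### 5.2. The critical and supercritical cases

Let $d=2$, and let the $p^j:[0,1]^q\to(0,1)$ be known and of class $C^2$. Suppose that $p^1+p^2$ attains its maximum $1+\lambda^*\ge3/2$ only at one interior point, with negative definite Hessian. Suppose also that the covariates are i.i.d. with a positive continuous density.

Then (C7) holds, and Laplace's method gives $M(y)\sim c\,y^{\lambda^*}(\log y)^{-q/2}$. By Theorem 3.5, $N_n-n\mu(v)$ has a nondegenerate limit on the following scales.

| Covariates | $\lambda^*=1/2$ | $\lambda^*>1/2$ |
|---|---|---|
| finitely many strata, one dominant | $\sqrt{n\log n}$ | $n^{\lambda^*}$ |
| $q=1$ | $\sqrt{n\log\log n}$ | $n^{\lambda^*}(\log n)^{-1/2}$ |
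| $q\ge2$ | $\sqrt n$ | $n^{\lambda^*}(\log n)^{-q/2}$ |

## 6. Conclusions

The second-order theory of the functional urn requires neither stratification nor known response distributions. Estimation adds an explicit term to the limit, and continuous covariates can reduce the order of the critical and supercritical fluctuations.

Three limitations remain. Theorems 3.4 and 3.5 are proved only for known distributions. In Theorem 3.3 the dependence on the covariates is nonparametric, but the response law at each profile belongs to a given family. Finally, we do not claim that the condition $\beta>q$ is optimal.

## Appendix A. Analytic expressions

**The linear recursion.** Put $W_n=Z_n-v$ and $\tilde Y_n=(n+d)W_n$. Define
$$\varepsilon_n=D_nX_n-\mathbb E[D_nX_n\mid\mathcal F_{n-1}],\qquad b_{n-1}=\mathbb E[D_nX_n\mid\mathcal F_{n-1}]-HZ_{n-1},$$
with $\varepsilon_0=\tilde Y_0$ and $b_{-1}=0$. Since $HZ_{n-1}-v=KW_{n-1}$,
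$$\tilde Y_n=\tilde Y_{n-1}+KW_{n-1}+\varepsilon_n+b_{n-1}.\tag{A.1}$$
Set
$$\Phi_{i,n}(K)=\prod_{m=i}^{n-1}\Big(\mathrm{Id}+\frac K{m+d}\Big),\qquad\Psi_{i,n}(K)=\sum_{m=i}^{n-1}\frac{\Phi_{i,m}(K)}{m+d}.$$
We omit the argument when it is $K(t)$. Iterating (A.1) gives
$$\tilde Y_n=\sum_{i=0}^n\Phi_{i,n}(\varepsilon_i+b_{i-1}),\qquad\sum_{m=0}^{n-1}W_m=\sum_{i=0}^n\Psi_{i,n}(\varepsilon_i+b_{i-1}).\tag{A.2}$$
If $x_1,x_2,\dots$ have partial sums $s_i$, summation by parts gives
$$\sum_{i=1}^n\Phi_{i,n}x_i=s_n+\sum_{i=1}^{n-1}\frac{\Phi_{i+1,n}Ks_i}{i+d}.\tag{A.3}$$

**The random measure.** Given $\mathcal F_i$, the pair $(U_i,V_i)$ has the uniform law $P_i$ on the possibly degenerate rectangle
$$I_{k_i}(Z_{i-1}(T_i))\times\big[F^{k_i}_{T_i}(\bar\xi_i-),F^{k_i}_{T_i}(\bar\xi_i)\big].$$
Let $\zeta_i$ be $P_i$ minus Lebesgue measure. For each fixed set $R$, the variables $\zeta_i(R)$ are martingale differences. By the definitions of $X_i$ and $D^*_i$,
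$$D^*_i(t)X_i(t)=\mathbb E\Big[\sum_j\varphi_t(V_i)\,\mathbf e_j\mathbb 1\{U_i\in I_j(Z_{i-1}(t))\}\ \Big|\ \mathcal F_i\Big].\tag{A.4}$$
In particular $b_n=0$ for known distributions.

Under (C2), each entry of $\varphi_t$ is a constant plus a difference of two nondecreasing functions with values in $[0,V]$. Each of these is the integral of the indicators of its level sets, which are intervals. Hence the coordinates of $\varepsilon^*_i:=D^*_iX_i-HZ_{i-1}$ are
$$\varepsilon^{*l}_i(t)=\sum_j\int\zeta_i\big(I_j(Z_{i-1}(t))\times I'\big)\,\mathsf m^{lj}_t(dI').\tag{A.5}$$
Here $\mathsf m^{lj}_t$ is a nonrandom signed measure on intervals, of total variation at most $1+2V$, which does not depend on $i$.

## Appendix B. Proofs

### B.1. Preliminary results

We use two standard facts.

- *Freedman's inequality* [8]. If martingale differences are bounded by 1 and their conditional variances sum to at most $w$, then their sum exceeds $x$ in modulus with probability at most $2\exp\{-x^2/(2w+2x)\}$.
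- *The martingale CLT* [10, Corollary 3.1]. Suppose that a martingale difference array satisfies the conditional Lindeberg condition and that its summed conditional covariances converge in probability to a constant matrix. Then its sums converge to the centered normal law with that covariance.

**Lemma B.1.** *Let $0\le\lambda_0<\gamma$. Uniformly over matrices $K,K'$ of norm at most $C_0$ whose eigenvalues have real part at most $\lambda_0$, and over $0\le i\le n$ with $n\ge1$,*
$$|\Phi_{i,n}(K)|+|\Psi_{i,n}(K)|\le C\Big(\frac n{i\vee1}\Big)^\gamma,\qquad|\Phi_{i,n}(K)-\Phi_{i,n}(K')|\le C|K-K'|\Big(\frac n{i\vee1}\Big)^\gamma.$$
*For each $\delta>0$, the differences $\Phi_{i,n}-\Phi_{i/n}$ and $\Psi_{i,n}-\Psi_{i/n}$ tend to 0 uniformly in $K$ and in $i\ge\delta n$.*

**Proof.** These matrices form a compact set. Choose a rectangular contour in $\{\operatorname{Re}z\le\gamma\}$ that has all their spectra in its interior. On the contour, $(z-K)^{-1}$ is bounded by compactness, and it is Lipschitz in $K$ by the resolvent identity. Cauchy's formula reduces the claims about $\Phi$ to estimates of $\prod_m(1+z/(m+d))$ on the contour. These follow from $|1+w|^2\le\exp(2\operatorname{Re}w+|w|^2)$ and from $\log(1+w)=w+O(|w|^2)$ for small $w$. The claims about $\Psi$ follow by summation and convergence of Riemann sums. ∎

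**Lemma B.2.** *Put $L=\log(n+2)$. There is an event $\Omega_n$ with $\mathbb P(\Omega_n^c)\le Cn^{-2}$ on which the following holds. Let $J\subset[1,n]$ be any set of at most $\ell$ consecutive integers, and let $I'\subset[0,1]$ be any interval. Let $z$ and $z_i$, $i\in J$, be any points of $[0,1]$ with $|z_i-z|\le\delta'$ and $|z_i-z_{i'}|\le\delta$. Then*
$$\Big|\sum_{i\in J}\big[\zeta_i((0,z_i]\times I')-\zeta_i((0,z]\times I')\big]\Big|\le CL\big(\sqrt{\ell\delta'}+\ell\delta+1\big).$$

**Proof.** For a rectangle $R=I\times I'$, the variable $P_i(R)$ lies in $[0,1]$ and has conditional mean $|R|$. Its conditional variance is therefore at most $|I|$. Apply Freedman's inequality to the $O(n^6)$ pairs $(J,R)$ in which $R$ has corners in $n^{-1}\mathbb Z^2$. Outside an event of probability $Cn^{-2}$, all these pairs satisfy
$$\Big|\sum_{i\in J}\zeta_i(I\times I')\Big|\le CL\big(\sqrt{\#J\,|I|}+1\big).\tag{B.1}$$
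Every rectangle lies between two grid rectangles whose areas differ by at most $4/n$. Hence (B.1) extends to all rectangles.

Let $z'=\min_iz_i$. By (B.1), replacing $z$ by $z'$ costs at most $CL(\sqrt{\ell\delta'}+1)$. With $R=(z',(z'+\delta)\wedge1]\times I'$ we have
$$|\zeta_i((z',z_i]\times I')|\le P_i(R)+|R|\le\zeta_i(R)+2\delta.$$
Sum over $J$, use (B.1) again, and note that $\sqrt{\ell\delta}\le\ell\delta+1$. ∎

### B.2. Proof of the first-order result

**Proof of Theorem 3.1.** Work on $\Omega_n$. Let $J\subset(m,2m]\cap[1,n]$ consist of at most $\ell$ consecutive integers, where $\ell\ge1$. Since $|Z_i-Z_{i-1}|\le C/i$, the endpoints of $I_j(Z_{i-1}(t))$ vary by at most $C\ell/m$ over $J$. Formula (A.5) and Lemma B.2, with $z=0$ and $\delta'=1$, give
$$\sup_t\Big|\sum_{i\in J}\varepsilon^*_i(t)\Big|\le CL\big(\sqrt\ell+\ell^2/m\big).\tag{B.2}$$
Cut each dyadic range $(m,2m]$ into blocks of length $\ell=\lceil m^{2/3}\rceil$ and add the bounds. This yields
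$$\sup_t\Big|\sum_{i'\le i}\varepsilon^*_{i'}(t)\Big|\le CL\,i^{2/3},\qquad i\le n.\tag{B.3}$$

By the Borel–Cantelli lemma, $\Omega_n$ occurs for all large $n$ a.s. Now $\varepsilon_i+b_{i-1}=\varepsilon^*_i+(D_i-D^*_i)X_i$. By (B.3) and the hypothesis, the $n$th partial sum of this sequence is a.s. $o(n)$, uniformly in $t$. Apply (A.2), (A.3) and Lemma B.1 with $\gamma\in(\lambda^*,1)$ to obtain $\sup_t|\tilde Y_n(t)|=o(n)$. ∎

### B.3. Proofs of the second-order results

**Lemma B.3.** *Assume (C1), (C3) and $\mathbb E\|W_n\|^2\to0$. Let $x\mapsto G_x$ be continuous for $\|\cdot\|_4$, with $\|G_x\|_4\le w(x)$ for a nonincreasing $w\in L^2(0,1)$. Then $\mathbb G_n(G)$ converges in law to $\mathcal N\big(0,\int_0^1\operatorname{Cov}(G_x(O))\,dx\big)$.*

**Proof.** The terms with $i\le\delta n$ contribute a variance of at most $\int_0^\delta w^2$. The other terms satisfy Lyapunov's condition with fourth moments.

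Given $\mathcal F_{i-1}$, the record $O_i$ has law $m_{i-1}(s)Z^k_{i-1}(s)\mu(ds)\pi^k_s(dy)$. For $x\ge\delta$, the conditional covariance of $G_x(O_i)$ therefore differs from $\operatorname{Cov}(G_x(O))$ by at most
$$Cw(\delta)^2\sum_k\int|m_{i-1}Z^k_{i-1}-v^k|\,d\mu,$$
which tends to 0 in mean. Apply the martingale CLT to the terms with $i>\delta n$, and then let $\delta\downarrow0$. ∎

**Proof of Theorem 3.2.** *Step 1: the size of $W_n$.* Let $\bar\Delta^k_n(t,s)$ be the mean matrix in (C4), evaluated at $\vartheta=\hat\theta_n(t)$ and $\vartheta'=\hat\theta_n(s)$. Conditioning on $T_{n+1}$ and $k_{n+1}$ gives
$$b_n(t)=\int\sum_k\big(\bar\Delta^k_n(t,s)-H(t)\big)\,\mathbf c_k(Z_n(t),Z_n(s))\,\mu_n(ds).\tag{B.4}$$
By (C4), $|b_n(t)|\le C(|\eta_n(t)|+\|\eta_n\|)$. Fix $\gamma\in(\lambda^*,1/2)$. In (A.2), use orthogonality for the bounded differences $\varepsilon_i$, and Minkowski's inequality with (C5)(i) for the $b_i$. This gives
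$$(\mathbb E\|W_n\|^2)^{1/2}\le\frac Cn\Big[\Big(\sum_{i=1}^n(n/i)^{2\gamma}\Big)^{1/2}+\sum_{i=1}^n(n/i)^\gamma i^{-\alpha}\Big]\le Cn^{-\alpha}.\tag{B.5}$$
This step does not use (C5)(ii).

*Step 2: linearization.* Put
$$\mathcal L\eta(t)=A(t)\eta(t)+\int B(t,s)\eta(s)\,\mu(ds),$$
so that $\int\Lambda\,\mathcal L\eta\,d\nu=\int(\mathcal L^*\Lambda)\eta\,d\nu$. Insert (C4)(ii) in (B.4). In the linear terms, replace $Z_n$ by $v$, and in the term containing $\dot H_{t,s,k}$ also replace $\mu_n$ by $\mu$. Since $\mathbf c_k$ is Lipschitz, the Cauchy–Schwarz inequality gives
$$\mathbb E\int|b_n-\mathcal L\eta_n|\,d\nu\le C\,\mathbb E\big(\|\eta_n\|^2+\|\eta_n\|\|W_n\|\big)+Cn^{-\alpha}\delta_n=o(n^{-1/2}).\tag{B.6}$$

For the noise, the Lipschitz property also gives
$$Z^k_n(s)\Big|\frac{\mathbf c_k(Z_n(t),Z_n(s))}{Z^k_n(s)}-g(t;s,k)\Big|\le C\big(|W_n(t)|+|W_n(s)|\big).$$
Let $\bar\varepsilon_i(t)$ be $\bar\varepsilon(t;O_i)$ minus its conditional mean given $\mathcal F_{i-1}$. The increments are bounded, so the last display and (C4)(i) imply
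$$\mathbb E|\varepsilon_{n+1}(t)-\bar\varepsilon_{n+1}(t)|^2\le C\,\mathbb E\big(|W_n(t)|+\|W_n\|+|\eta_n(t)|+\|\eta_n\|\big).\tag{B.7}$$
In particular $\mathbb E\|\varepsilon_n-\bar\varepsilon_n\|^2\to0$.

*Step 3: weighted sums.* Call an array $\Lambda_{i,n}$ of bounded matrix functions on $\tau$ *regular*, with limit $\Lambda_x$, if the following hold in the supremum norm:

- $\|\Lambda_{i,n}\|_\infty\le C(n/(i\vee1))^\gamma$ for some $\gamma\in(0,1/2)$;
- $x\mapsto\Lambda_x$ is continuous on $(0,1]$;
- $\max_{i\ge\delta n}\|\Lambda_{i,n}-\Lambda_{i/n}\|_\infty\to0$ for every $\delta>0$.

We use the following bounds, valid for $0<\delta\le1$:
$$\frac1n\sum_{1\le i\le\delta n}(n/i)^{2\gamma}\le C\delta^{1-2\gamma},\qquad\frac1{\sqrt n}\sum_{1\le i\le\delta n}(n/i)^\gamma i^{-1/2}\le C\delta^{1/2-\gamma}.\tag{B.8}$$

We first show that a regular array $a_{i,n}$ satisfies
$$\frac1{\sqrt n}\sum_{i=1}^n\int a_{i,n}\eta_{i-1}\,d\nu=\mathbb G_n\Big(\chi\Big[\int_x^1a_z\frac{dz}z\Big]\Big)+o_P(1).\tag{B.9}$$
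By (C5), $\mathbb E|\int a\eta_{i-1}d\nu|\le C\|a\|_\infty i^{-1/2}$. So (B.8) allows us to drop the term $i=1$ and to replace $a_{i,n}$ by $a_{i/n}$.

The $r_n$ are seminorms bounded by $C\|\cdot\|_\infty$ that tend to 0 pointwise. They therefore tend to 0 uniformly on the compact set $\{a_x:\delta\le x\le1\}$. By (B.8) again, the left side of (B.9) equals, up to $o_P(1)$,
$$\frac1{\sqrt n}\sum_{i=2}^n\frac1{i-1}\sum_{m<i}\chi[a_{i/n}](O_m)=\frac1{\sqrt n}\sum_{m=1}^n\chi\Big[\sum_{i=m+1}^n\frac{a_{i/n}}{i-1}\Big](O_m).$$
The array in brackets is regular with limit $\int_x^1a_z\,dz/z$, and the summands are martingale differences. By the first bound in (B.8), replacing this array by its limit produces an error whose variance tends to 0. This proves (B.9).

Next, a regular array $\Lambda_{i,n}$ satisfies
$$\frac1{\sqrt n}\sum_{i=0}^n\int\Lambda_{i,n}(\varepsilon_i+b_{i-1})\,d\nu=\mathbb G_n(\mathcal G[\Lambda])+o_P(1).\tag{B.10}$$
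Indeed, the term $i=0$ is $O(n^{\gamma-1/2})$. By orthogonality, (B.7) and (B.8), we may replace $\Lambda_{i,n}\varepsilon_i$ by $\Lambda_{i/n}\bar\varepsilon_i$. By (B.6) and (B.8), we may replace $b_{i-1}$ by $\mathcal L\eta_{i-1}$. It remains to apply (B.9) with $a_{i,n}=\mathcal L^*\Lambda_{i,n}$.

*Step 4: the four statistics.* The arrays $f\Phi_{i,n}$ and $\varrho f\Psi_{i,n}$ are regular by Lemma B.1. Part (a) follows from (A.2) and (B.10), and part (d) follows from (C5)(ii).

The $i$th summand in (b) has conditional mean $\mu_{i-1}(fW_{i-1})$, and
$$\mathbb E|(\mu_n-\mu)(fW_n)|\le C\delta_nn^{-\alpha}=o(n^{-1/2}).\tag{B.11}$$
Apply (A.2) and (B.10) to $\sum_{m<n}\mu(fW_m)$ to obtain (b).

For (c), put $\tilde N_n=N_n-n\mu(v)$. By (C6) and (B.11),
$$\tilde N_n=\Big(\mathrm{Id}+\frac{K_0}{n-1+d}\Big)\tilde N_{n-1}+\big(\bar X_n-\mathbb E[\bar X_n\mid\mathcal F_{n-1}]\big)+\mu(W_{n-1})+\int a_0\eta_{n-1}\,d\nu+R_n,$$
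where $\mathbb E|R_n|=o(n^{-1/2})$. Solve this recursion with the regular array $\Phi_{i,n}(K_0)$. The remainders are negligible by (B.8). The martingale term gives $x^{-K_0}\mathbf e_k$, and (B.9) handles the term in $\eta$.

By (A.2), the term in $W$ has the form (B.10) with
$$\Lambda_{i,n}=\varrho\sum_{m=i}^{n-1}\frac{\Phi_{m+1,n}(K_0)\,\Phi_{i,m}(K)}{m+d}.$$
For some $\gamma<1/2$ this is bounded by $Cy^\gamma(1+\log y)$, where $y=n/(i\vee1)$. The array is therefore regular with a slightly larger exponent, and its limit is $\varrho\Psi^0_x$. This proves (c).

Every $G$ obtained is continuous in $x$ and satisfies $\|G_x\|_4\le Cx^{-\gamma}$ for some $\gamma<1/2$. Lemma B.3, applied to the stacked vector, gives the joint limit. ∎

**Proof of Theorem 3.3.** Write $h=h_n$. Then $nh^q\asymp n^{2\alpha}$, $\alpha\in(1/4,1/2)$ and $h^\beta=o(n^{-1/2})$. We give the calculations for one arm $j$ and one coordinate of $\psi$.

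On a cube $\square$, let $\mathbf P(t)$ be the vector of monomials of degree below $\beta$, in the coordinates that map $\square$ to the unit cube. Put
$$\hat{\mathsf V}_\square=\sum_{i\le n}\bar X^j_i\mathbb 1_\square(T_i)\mathbf P(T_i)\mathbf P(T_i)^\top,\qquad\mathsf V_\square=n\int_\square\mathbf P\mathbf P^\top v^j\,d\mu,$$
$$S_\square=\sum_{i\le n}\bar X^j_i\mathbb 1_\square(T_i)\mathbf P(T_i)\big(\psi(\bar\xi_i)-\theta^j(T_i)\big).$$
The entries of $H$ are at least $c_0$, so $v^j\ge c_0$ and $|\mathsf V_\square^{-1}|\le C/(nh^q)$. By orthogonality, $\sum_\square\mathbb E|S_\square|^2\le Cn$.

*Step 1: the design is well conditioned.* Let $E_n$ be the event that every cube contains at most $Cnh^q$ patients and that, in every arm, every $\hat{\mathsf V}_\square$ has smallest eigenvalue at least $cnh^q$. We show that, for suitable constants, $\mathbb P(E_n^c)$ decreases faster than any power of $n$.

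The increments of $Y^j_i(t)$ lie in $[0,1]$ and have conditional mean at least $c_0$. Freedman's inequality gives $\mathbb P(Z^j_i(t)<c_0/2)\le Ce^{-ci}$ for every $t$. By Fubini's theorem and Markov's inequality, outside an exponentially unlikely event the volumes of the sets $\{t:Z^j_i(t)<c_0/2\}$, $n/2\le i<n$, sum to at most 1.

In that case the compensator $\sum_{i<n}\int_\square\mathbf P\mathbf P^\top Z^j_i\,d\mu_i$ of $\hat{\mathsf V}_\square$ has smallest eigenvalue at least $cnh^q-C$. The compensator of the number of patients in $\square$ is at most $Cnh^q$. By Freedman's inequality, this number and the entries of $\hat{\mathsf V}_\square$ deviate from their compensators by more than $\epsilon nh^q$ with probability at most $C\exp(-c_\epsilon nh^q)$. A union bound proves the claim.

*Step 2: the rate.* On each cube, $\theta^j$ is within $Ch^\beta$ of a polynomial of degree below $\beta$, and least squares reproduces this polynomial. Hence, on $E_n$,
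$$\tilde\theta^j_n(t)-\theta^j(t)=\mathbf P(t)^\top\hat{\mathsf V}_\square^{-1}S_\square+O(h^\beta),\qquad t\in\square.\tag{B.12}$$
It follows that
$$\mathbb E\big[\mathbb 1_{E_n}\|\tilde\theta_n-\theta\|^2\big]\le\frac C{nh^q}+Ch^{2\beta}\le Cn^{-2\alpha}.$$
Projection on $\Theta$ does not increase the error, and $\Theta$ is bounded. This proves (C5)(i), and hence (B.5).

The range of $\theta$ is at positive distance from the complement of $\Theta$. Therefore $|\hat\theta_n-\tilde\theta_n|\le C|\tilde\theta_n-\theta|^2$, and $\mathbb E[\mathbb 1_{E_n}\int|\hat\theta_n-\tilde\theta_n|\,d\mu]=o(n^{-1/2})$.

*Step 3: linearity.* Split $\hat{\mathsf V}_\square-\mathsf V_\square$ into a martingale and a predictable part. The Cauchy–Schwarz inequality, (B.5) and (C3) give
$$\sum_\square\mathbb E|\hat{\mathsf V}_\square-\mathsf V_\square|^2\le Cn+Cnh^q\sum_{i<n}\mathbb E\|m_iZ^j_i-v^j\|^2=o(n^2h^{2q}).$$
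Here we used that the summands are $o(i^{2\alpha-1})$ and that $4\alpha>1$.

Let $a$ be bounded and scalar, and put $a_\square=\int_\square a\mathbf P\,d\mu$, so that $|a_\square|\le C\|a\|_\infty h^q$. Then
$$\mathbb E\Big[\mathbb 1_{E_n}\Big|\sum_\square a_\square^\top\big(\hat{\mathsf V}_\square^{-1}-\mathsf V_\square^{-1}\big)S_\square\Big|\Big]\le\frac{C\|a\|_\infty h^q}{(nh^q)^2}\,o(nh^q)\sqrt n=\|a\|_\infty\,o(n^{-1/2}).$$
Let $\mathcal P_n$ be the orthogonal projection of $L^2(v^j\mu)$ on the piecewise polynomials. Then
$$\sum_\square a_\square^\top\mathsf V_\square^{-1}S_\square=\frac1n\sum_{i\le n}\bar X^j_i\,\mathcal P_n(a/v^j)(T_i)\big(\psi(\bar\xi_i)-\theta^j(T_i)\big).$$
By (B.12) and Step 2, this differs from $\int a\eta^j_n\,d\mu$ by $\|a\|_\infty o(n^{-1/2})$ in mean. The event $E_n^c$ is negligible here because both variables have second moments at most $C\|a\|^2_\infty$.

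Finally, removing $\mathcal P_n$ produces a martingale error with second moment at most $Cn^{-1}\|\mathcal P_n(a/v^j)-a/v^j\|^2$. The last norm is at most $C\|a\|_\infty$. It tends to 0 because $h\to0$ and continuous functions are dense in $L^2$. This proves (C5)(ii) with (3.2). ∎

**Proof of Theorem 3.4.** Choose $\gamma$ with $\max(\lambda^*,29/60)<\gamma<1/2$. Here $\varepsilon_i=\varepsilon^*_i$ and $b_i=0$. Define $\varepsilon^\circ_i(t)$ by (A.5) with $v(t)$ in place of $Z_{i-1}(t)$, and put $\tilde Y^\circ_n=\sum_{i=1}^n\Phi_{i,n}\varepsilon^\circ_i$.

*Step 1: replacing $\varepsilon$ by $\varepsilon^\circ$.* Work on $\Omega_n$. By (B.3), (A.2) and (A.3),
$$\sup_t|W_i(t)|\le CL\,i^{-1/3},\qquad1\le i\le n.$$
Cut each dyadic range $(m,2m]\cap[1,n]$ into blocks of length $\ell=\lceil m^{7/10}\rceil$. By (A.1) and (B.2), as $i$ runs through one block, $\tilde Y_{i-1}(t)$ varies by at most
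$$CL\big(\ell m^{-1/3}+\sqrt\ell+\ell^2/m\big)\le CL\,m^{2/5}.$$
Hence $Z_{i-1}(t)$ varies by at most $CL(m^{-3/5}+\ell m^{-4/3})\le CL\,m^{-3/5}$.

Apply Lemma B.2 with $\delta=CL\,m^{-3/5}$ and $\delta'=CL\,m^{-1/3}$. By (A.5), the sum of $\varepsilon_i-\varepsilon^\circ_i$ over a block, or over an initial part of a block, is at most $CL^2m^{11/60}$. There are $O(m^{3/10})$ blocks in each range. So the $i$th partial sum of $\varepsilon-\varepsilon^\circ$ is at most $CL^2i^{29/60}$, uniformly in $t$.

By (A.3), $\sup_t|\tilde Y_n-\tilde Y^\circ_n|\le CL^2n^\gamma$ on $\Omega_n$. The same quantity is always at most $Cn$. Therefore
$$\mathbb E^*\sup_t|\tilde Y_n(t)-\tilde Y^\circ_n(t)|\le CL^2n^\gamma=o(\sqrt n).\tag{B.13}$$

*Step 2: comparison with an i.i.d. sample.* For rectangles $R$ put
$$S_n(R)=\sum_{i\le n}\zeta_i(R),\qquad S^0_n(R)=\sum_{i\le n}\big(\mathbb 1_R(U_i,V_i)-|R|\big).$$
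Given $\mathcal F_i$, later records are independent of $(U_i,V_i)$. Hence $S_n(R)=\mathbb E[S^0_n(R)\mid\mathcal F_n]$.

The pairs $(U_i,V_i)$ are i.i.d., and rectangles form a Vapnik–Chervonenkis class. By [15, Theorem 2.14.1 and Corollary 2.3.12],
$$\mathbb E\sup_R|S^0_n(R)|\le C\sqrt n,\qquad\lim_{\delta\downarrow0}\limsup_n\frac1{\sqrt n}\,\mathbb E\sup_{|R\triangle R'|<\delta}|S^0_n(R)-S^0_n(R')|=0.\tag{B.14}$$
For both $S_n$ and $S_n^0$ the suprema may be restricted to rational rectangles, since every rectangle is a pointwise limit of these. Jensen's inequality thus gives (B.14) for $S_n$ as well.

By (A.5), the $i$th partial sum of $\varepsilon^\circ(t)$ is at most $C\sup_R|S_i(R)|$. Then (A.3) yields
$$\mathbb E^*\sup_t|\tilde Y^\circ_n(t)|\le C\sqrt n+C\sum_{i=1}^n(n/i)^\gamma i^{-1/2}\le C\sqrt n.$$
Together with (B.13), this proves (a). All constants so far depend only on $d$, $\lambda^*$ and $V$.

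*Step 3: weak convergence.* The finite-dimensional limits follow from Theorem 3.2(a), with $\nu$ equal to $\mu$ plus finitely many unit masses, or directly from (B.7) and Lemma B.3.

For tightness, round the corners of every rectangle in the definition of $\varepsilon^\circ_i(t)$ to a fixed finite grid. By (A.3) and (B.14), the resulting change in $\tilde Y^\circ_n/\sqrt n$ has an expected supremum whose upper limit in $n$ tends to 0 with the mesh of the grid. The rounded process is
$$\frac1{\sqrt n}\sum_R\sum_{i=1}^n\Phi_{i,n}(K(t))\,w_R(t)\,\zeta_i(R),$$
with finitely many rectangles $R$ and bounded nonrandom vectors $w_R(t)$.

This process depends on $t$ only through the bounded finite-dimensional parameter $(K(t),(w_R(t))_R)$. By (A.3), Lemma B.1 and (B.14), it is Lipschitz in that parameter, with a random constant of bounded mean. So for each $\epsilon>0$ there is a finite partition of $\tau$ such that the largest oscillation of $\sqrt nW_n$ within a cell has outer mean below $\epsilon$ for large $n$. This property and finite-dimensional convergence imply weak convergence to a tight limit [15, Theorems 1.5.4 and 1.5.6]. ∎

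**Proof of Theorem 3.5.** Take $\nu=\mu$. By (A.2),
$$\tilde N_n=\sum_{i=1}^n\big(\bar X_i-\mu(Z_{i-1})\big)+\sum_{i=0}^n\mathcal E_{i,n},\qquad\mathcal E_{i,n}=\int\Psi_{i,n}\varepsilon_i\,d\mu.\tag{B.15}$$
The first sum has $L^2$ norm $O(\sqrt n)$, and the $\mathcal E_{i,n}$ with $i\ge1$ are martingale differences.

Lemma B.1 with an exponent in $(\lambda^*,1)$ gives $\sup_t\mathbb E|W_n(t)|^2\to0$. Inequality (B.7) did not use $\lambda^*<1/2$, so $\sup_t\mathbb E|\varepsilon_n(t)-\bar\varepsilon_n(t)|^2\to0$. As in Lemma B.3, it follows that
$$\operatorname{Cov}(\varepsilon_n(t^*)\mid\mathcal F_{n-1})\to\Sigma(t^*,t^*)\quad\text{in }L^1.\tag{B.16}$$

*Step 1: the urns near $t^*$.* Write $t\to t^*$ for limits that are uniform on $\{\lambda>\lambda^*-\delta\}$ as $\delta\downarrow0$. By (C7), $H(t)\to H(t^*)$. Uniqueness of the invariant vector gives $v(t)\to v(t^*)$, and so $K(t)\to K(t^*)$. By (A.4) and Jensen's inequality,
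$$\mathbb E|D_iX_i(t)-D_iX_i(t^*)|\le C\int_0^1|\varphi_t-\varphi_{t^*}|+C\,\mathbb E|Z_{i-1}(t)-Z_{i-1}(t^*)|.$$
By induction, $\mathbb E|Z_i(t)-Z_i(t^*)|\to0$ for each $i$. This convergence is uniform in $i$, because $\sup_t\mathbb E|W_i(t)|\to0$ and $v(t)\to v(t^*)$. Hence
$$\sup_{i\ge0}\mathbb E|\varepsilon_i(t)-\varepsilon_i(t^*)|^2\to0\qquad(t\to t^*).\tag{B.17}$$

Given the profile $s$ and treatment $k$, the mean of $\Pi\bar\varepsilon(t^*;O)$ is
$$\Pi K(t^*)g(t^*;s,k)=\lambda^*\Pi g(t^*;s,k).$$
This tends to $\lambda^*\Pi\mathbf e_k$ as $s\to t^*$, and $\Pi\mathbf e_k\ne0$ for some $k$. The sets $\{\lambda>\lambda^*-\delta\}$ have positive measure and $v^k(s)>0$. So the centered variable $\Pi\bar\varepsilon(t^*;O)$ is not a.s. zero, that is,
$$\Pi\Sigma(t^*,t^*)\Pi^\top\ne0.\tag{B.18}$$

*Step 2: the weights.* Take $\delta_0\in(0,1/4)$ small, and put $\tau_0=\{\lambda>\lambda^*-\delta_0\}$. On $\tau_0$, $\lambda(t)$ is a simple real eigenvalue of $K(t)$, and its projection $\Pi(t)$ is bounded and tends to $\Pi$. All other eigenvalues, on or off $\tau_0$, have real part at most $\lambda^*-\delta_0$.

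Fix $\gamma\in(\lambda^*-\delta_0,\lambda^*)$. Apply Lemma B.1 to $K(t)(\mathrm{Id}-\Pi(t))$ on $\tau_0$ and to $K(t)$ elsewhere. For scalars $\Psi_{i,n}(\lambda)=(\Phi_{i,n}(\lambda)-1)/\lambda$, so
$$\Psi_{i,n}(K(t))=\mathbb 1_{\tau_0}(t)\frac{\Phi_{i,n}(\lambda(t))}{\lambda(t)}\,\Pi(t)+O\Big(\Big(\frac n{i\vee1}\Big)^\gamma\Big).\tag{B.19}$$
Uniformly in $\lambda\in[0,1]$, we have $\Phi_{i,n}(\lambda)=(n/i)^\lambda(1+O(1/i))$ for $1\le i\le n$. For fixed $i\ge0$, also uniformly in $\lambda$,
$$n^{-\lambda}\Phi_{i,n}(\lambda)\to c_i(\lambda):=\frac{\Gamma(i+d)}{\Gamma(i+d+\lambda)}.$$

The function $M$ is nondecreasing, and $M(y)\ge c_\delta y^{\lambda^*-\delta}$ for every $\delta>0$. Thus $y^\gamma=o(M(y))$. Moreover, the probabilities $y^{\lambda(t)}\mu(dt)/M(y)$ concentrate on each set $\{\lambda>\lambda^*-\delta\}$ as $y\to\infty$. From (B.17) and (B.19) we obtain
$$|\mathcal E_{i,n}|\le C\int|\Psi_{i,n}|\,d\mu\le CM\big(n/(i\vee1)\big),\tag{B.20}$$
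$$\frac{\mathcal E_{i,n}}{M(n/i)}-\frac{\Pi\varepsilon_i(t^*)}{\lambda^*}\to0\quad\text{in }L^2\text{ as }\min(i,n/i)\to\infty,\tag{B.21}$$
$$\frac{\mathcal E_{i,n}}{M(n)}\to\frac{c_i(\lambda^*)}{\lambda^*}\,\Pi\varepsilon_i(t^*)\quad\text{in }L^2\text{ for fixed }i.\tag{B.22}$$

*Step 3: part (a).* Condition (3.3) says that $x\mapsto M(1/x)$ belongs to $L^2(0,1)$. By (B.20) and monotonicity, for $n\ge1/\delta$ the terms with $i\le\delta n$ contribute at most $C\int_0^\delta M(1/x)^2dx$ to the second moment of $\tilde N_n/\sqrt n$. For $i>\delta n$, Lemma B.1 and (B.7) allow us to replace $\Psi_{i,n}\varepsilon_i$ by $\Psi_{i/n}\bar\varepsilon_i$.

Passing to the limit in (B.20) gives $\|G_x\|_4\le CM(1/x)$. Hence $\tilde N_n/\sqrt n=\mathbb G_n(G)+o_P(1)$, and Lemma B.3 applies.

*Step 4: part (b).* Now $M(y)^2\le y$ and $n=o(\sigma_n^2)$. Comparison with an integral gives $\sum_{i=1}^nM(n/i)^2=\sigma_n^2+O(n)$. For fixed $y_0$, the indices with $\min(i,n/i)\le y_0$ contribute at most $2y_0n$ to this sum. By (B.15), (B.20), (B.21) and orthogonality,
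$$\tilde N_n=2\Pi\sum_{i=1}^nM(n/i)\,\varepsilon_i(t^*)+o_P(\sigma_n).$$
Each summand is $O(\sqrt n)=o(\sigma_n)$. The martingale CLT, (B.16) and (B.18) give (b).

*Step 5: part (c).* Take $\gamma\in(1/2,\lambda^*)$. Since $\mu\{\lambda>\gamma\}>0$, we have $M(y)\le C\int_{\{\lambda>\gamma\}}y^\lambda d\mu$ for $y\ge1$. Therefore $M(n/i)\le Ci^{-\gamma}M(n)$ for $1\le i\le n$, and the factors $i^{-\gamma}$ are square summable. Also $\sqrt n=o(M(n))$. By (B.20), (B.22), orthogonality and dominated convergence,
$$\frac{\tilde N_n}{M(n)}\to\frac1{\lambda^*}\sum_{i\ge0}c_i(\lambda^*)\,\Pi\varepsilon_i(t^*)\quad\text{in }L^2.$$
The same argument, applied to $\Pi\tilde Y_n(t^*)=\sum_i\Phi_{i,n}(\lambda^*)\Pi\varepsilon_i(t^*)$, identifies the series with $\lim_n n^{1-\lambda^*}\Pi W_n(t^*)$. Its variance is positive by (B.16) and (B.18).

If (3.3) fails, then (b) or (c) applies. In both cases the scale is of larger order than $\sqrt n$ and the limit is nonzero with positive probability. Hence $\tilde N_n/\sqrt n$ is not tight. ∎
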